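# The Round Complexity of Democratic Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many multiplications by a frame $S\in\mathbb R^{n\times N}$ and its transpose are needed to write a vector $y$ as $Sx$ with a small *level* $\sqrt N\|x\|_\infty/\|y\|_2$. One round of multiplication gives the near-democratic embedding of Saha, Pilanci and Goldsmith, whose level grows with $N$. The algorithm of Lyubarskii and Vershynin reaches a constant level in $O(\log N)$ rounds. We determine what lies between the two for random orthonormal frames of fixed redundancy.

(i) If $y$ is independent of the frame, the best level after $k$ rounds is $\sqrt{2\log^{(k)}N}$ to leading order, where $\log^{(k)}$ is the $k$-fold logarithm. A constant level takes $\log^*N\pm O(1)$ rounds.

(ii) If $y$ may depend on the frame, the best level is $N^{2^{-k}}$, up to a factor of the order of the square root of its logarithm. A constant level takes $\log_2\log_2N\pm O(1)$ rounds.

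One clipping algorithm gives both upper bounds. The lower bounds hold for all adaptive randomized algorithms that access the frame through products. We also show that a single subsampled randomized Hadamard frame embeds every fixed vector at constant expected level in $O(N\log N\log^*N)$ time.

## 1. Introduction

In Democratic Source Coding (DSC), due to Saha, Pilanci and Goldsmith [1], a worker compresses a gradient $y\in\mathbb R^n$ by finding $x\in\mathbb R^N$ with $Sx=y$ and quantizing the coordinates of $x$ uniformly. Here $SS^\top=I_n$ and $\lambda=N/n>1$. The bound on the quantization error is proportional to the **level**
$$K=\sqrt N\,\|x\|_\infty/\|y\|_2\ \ge 1 .$$

Two choices of $x$ are considered in [1]. The *democratic embedding* minimizes $K$ by linear programming, and has $K=O(1)$ for a random orthonormal frame. The *near-democratic embedding* $x=S^\top y$ costs one multiplication, and has $K=O(\sqrt{\log N})$ for a fixed $y$. Comparing them leads to the question answered here: *what is the smallest level that $k$ rounds of multiplication by $S$ and $S^\top$ can reach?*

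There are two settings, and both occur in distributed optimization.

(i) **Fixed input.** The vector $y$ is independent of $S$. This holds when a new frame is drawn from shared randomness in each iteration.

(ii) **Arbitrary input.** The vector $y$ may depend on $S$. This holds when one frame is reused, since later gradients depend on earlier quantization errors.

Write $\ell_0=N$, $\ell_{i+1}=\log\ell_i$ and $\log^*N=\min\{i:\ell_i\le1\}$.

### 1.1 Our Contributions

1. For a fixed input, the optimal level after $k$ rounds satisfies $K^2=2\ell_k+O(\ell_{k+1})$ (Thms. 1 and 4).
2. For an arbitrary input, it lies between $cM$ and $CM\sqrt{\log(eM)}$, where $M=N^{2^{-k}}$ (Thms. 2 and 5).
3. In both settings we find the number of rounds needed for a constant level, up to an additive constant (Cor. 1). For arbitrary inputs, $\log_2\log_2N+O_\varepsilon(1)$ rounds solve the democratic linear program within a factor $1+\varepsilon$, with exact feasibility (Cor. 2).
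4. For the randomized Hadamard frame of [1], $2k-1$ fast transforms give $\mathbb EK^2=O(\ell_k)$ for every fixed input (Thm. 3). An appendix of [1] suggests that democratic embeddings gain little over near-democratic ones for this frame. For fixed inputs, they in fact remove the whole factor $\sqrt{\log N}$.

### 1.2 Significance and Related Work

**Computing Kashin Embeddings.** Embeddings of constant level exist by Kashin's theorem [2]. The best previous bound on the number of rounds that we know of is that of Lyubarskii and Vershynin [3]. It is $O(\log N)$ for an exact embedding and $O(\log(1/\varepsilon))$ for relative residual $\varepsilon$. Studer et al. [4] introduced democratic embeddings together with first-order solvers. The guarantees for recent greedy methods are also geometric in the number of rounds [5]. We know of no earlier lower bound on the number of rounds.

Our Alg. 1 is the truncation scheme of [3] with a different step size and different thresholds. Rescaling the clipped part is an established practice in tone reservation [6], and our step size is the trace-free one used in orthogonal approximate message passing [7]. For subsampled Walsh and Fourier frames of fixed redundancy, no constant level is valid for all inputs [8]. Thm. 3 therefore cannot extend to setting (ii).

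| Method | Frame | Input | Rounds | Level |
|---|---|---|---|---|
| Near-democratic [1] | Orthonormal or Hadamard | Fixed | $1$ | $O(\sqrt{\log N})$ |
| Truncation [3] | Orthonormal | Arbitrary | $O(\log N)$ | $O(1)$ |
| **Alg. 1** | Orthonormal | Arbitrary | $\lceil\log_2\log_2N\rceil$ | $O(1)$ |
| **Alg. 1** | Orthonormal | Fixed | $\le\log^*N$ | $O(1)$ |
| **Alg. 2** | Hadamard | Fixed | $\le\log^*N$ | $O(1)$ in mean square |

*Table 1: Comparison of exact embeddings. For Hadamard frames, $k$ rounds means $2k-1$ transforms.*

**Query Lower Bounds.** Conditioning a rotation-invariant matrix on earlier queries is a standard tool [9, 10, 11], and Chewi et al. [10] reduce adaptive algorithms to block Krylov methods. The $\ell_\infty$ norm is not rotation invariant, so we use a version of that reduction with rotations inside coordinate blocks. Our recursion (11) is a non-asymptotic relative of the state-evolution lower bounds of [12].

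Similar rates occur in other models. The function $\log^*$ appears in the quantizer RATQ [13] and in parallel load balancing [14]. Doubly logarithmic bounds appear in adaptive sparse recovery [15] and in one-bit compressed sensing [16].

## 2. Embeddings in $k$ Rounds

A *Haar frame* consists of $n$ rows of a uniformly random $N\times N$ orthogonal matrix. Put
$$\theta=n/N,\qquad p=1-\theta,\qquad \Pi=S^\top S,\qquad A=(\Pi-\theta I)/p .$$
Unless stated otherwise, constants depend only on $\lambda$, and $N$ is large in terms of $\lambda$. Unmarked norms are Euclidean or operator norms. We write $P_X$ for the orthogonal projection onto a subspace or coordinate set $X$, and $X\ominus Y$ for the orthogonal complement of $Y$ in $X$.

**Definition 1 ($k$-round encoder).** A $k$-round encoder receives $y\ne0$. It requests at most $k$ products with $S^\top$ and at most $k-1$ products with $S$, adaptively and in any order, and outputs $x\in\mathbb R^N$. It has no other access to $S$, but may use randomness and unlimited computation. Its level is $\infty$ if $Sx\ne y$.

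The near-democratic embedding is a one-round encoder. The analysis in [3] uses an uncertainty principle at one sparsity. We use it at all sparsities at once. Let $h(\delta)=\delta\log(e/\delta)$.

**Lemma 1 (Uncertainty principle at all scales).** *With probability at least $1-N^{-2}$, a Haar frame satisfies*
$$\|P_TAP_{T'}\|^2\le C_0\,h(\delta)\quad\text{for all }0<\delta\le1\text{ and }|T|,|T'|\le2\delta N. \tag{1}$$

This standard estimate is proved in App. A.

## 3. Proposed Embedding Algorithms

### 3.1 Random Orthonormal Frames

Let $\mathrm{clip}_t$ be the coordinatewise projection onto $[-t,t]$.

> **Algorithm 1 (Over-relaxed clipping).**
>
> 1. Set $g_0=S^\top y$.
> 2. For $j=0,\dots,k-2$, set $r_j=g_j-\mathrm{clip}_{t_j}(g_j)$ and $g_{j+1}=Ar_j$.
> 3. Output $x=\sum_{j\le k-2}\mathrm{clip}_{t_j}(g_j)+g_{k-1}$.

Since $SA=S$, the output satisfies $Sx=y$ for any thresholds. The algorithm of [3] uses $\Pi r_j$ in place of $Ar_j$, which leaves about a fraction $\theta$ of each peak in place. With $A$, the contraction factor in (1) tends to zero as the peaks become sparser.

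**Theorem 1 (Upper bound for a fixed input).** *Let $S$ be a Haar frame, let $k\ge1$ satisfy $\ell_k\ge C$, and fix $y$ with $\|y\|^2=N$. Run Alg. 1 with $t_0^2=2\ell_k+10\ell_{k+1}$ and $t_j=1/\ell_{k+1-j}$ for $j\ge1$. With probability at least $1-C/\log N$,*
$$K^2\le2\ell_k+11\ell_{k+1}.$$

For arbitrary inputs we take order statistics as thresholds, so the algorithm does not need the constant in (1). Given $M\ge1$, set
$$\delta_j=\frac{4^{-j}M^{-2^{j+1}}}{\log(eM)},\qquad t_j=\text{the }\lceil\delta_jN\rceil\text{-th largest of the }|g_j(i)|. \tag{2}$$

**Theorem 2 (Upper bound for arbitrary inputs).** *Suppose $S$ satisfies (1). The following hold for every $y\neq0$ and $k\ge1$.*

*(a) With $M=N^{2^{-k}}$ in (2), Alg. 1 has level at most $CM\sqrt{\log(eM)}$.*

*(b) With $M=2$, and with $g_{k-1}$ also clipped, the output satisfies $\|x\|_\infty\le C\|y\|/\sqrt N$ and $\|Sx-y\|\le C\,2^{-2^{k-1}}\|y\|$.*

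The proofs are in Apps. B and C.

### 3.2 Randomized Hadamard Frames

Let $S=PDH$ as in [1]. Here $H$ is the normalized symmetric Walsh–Hadamard matrix and $D$ is a diagonal matrix of independent uniform signs. The matrix $P$ selects rows $\pi(1),\dots,\pi(n)$, for a uniformly random injection $\pi:[n]\to[N]$. With $\epsilon(a)=D_{\pi(a)\pi(a)}$, the equation $Sx=y$ reads
$$(Hx)_{\pi(a)}=\epsilon(a)y_a\qquad(a\in[n]).$$
We call $(\pi,\epsilon)$ a *signed placement* of the items $a\in[n]$.

Peaks must be cancelled using the unoccupied positions. The difficulty is that the peaks themselves depend on which positions are unoccupied. We remove this dependence by giving the placement a fictitious past.

**Definition 2 (History).** Fix positive integers $m_1,\dots,m_{k-1}$ with sum at most $N-n$. Start from a uniform signed placement $(\pi_0,\epsilon_0)$ and put $I_0=[n]$. At stage $j\ge1$, draw a uniform $m_j$-subset $F_j\subset[N]$, independently of the past, and let $I_j=\pi_{j-1}^{-1}(F_j)$. Move the items in $I_j$ to uniformly random distinct unoccupied positions outside $F_1\cup\dots\cup F_j$, and give them fresh signs. The result is $(\pi_j,\epsilon_j)$.

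> **Algorithm 2 (Clipping along a history).**
>
> 1. Sample a history that ends in the actual placement (App. D).
> 2. Put $z_j=\sum_{a\in I_j}\epsilon_j(a)y_ae_{\pi_j(a)}$, $p_j=m_j/N$ and $g_0=Hz_0$.
> 3. For $j=0,\dots,k-2$, take the least $t_j\ge0$ for which $r_j=g_j-\mathrm{clip}_{t_j}(g_j)$ has $\|r_j\|^2\le p_{j+1}^3\|y\|^2$. Set
> $$g_{j+1}=H\big[(I-p_{j+1}^{-1}P_{F_{j+1}})Hr_j+z_{j+1}\big].$$
> 4. Output $x=\sum_{j\le k-2}\mathrm{clip}_{t_j}(g_j)+g_{k-1}$.

**Theorem 3 (Randomized Hadamard frames).** *Let $k\ge1$, $\ell_k\ge1$ and $N-n\ge\log^2N$, and take $m_j=\lfloor(N-n)/\ell_{k-j}^2\rfloor$. For every fixed $y\ne0$, Alg. 2 uses $2k-1$ Hadamard transforms and $O(kN\log N)$ time. Its output satisfies $Sx=y$ and*
$$\mathbb EK^2\le C\Big(\ell_k+\log\frac N{N-n}\Big),$$
*where $C$ is an absolute constant.*

The proof is in App. D. Taking $k=\log^*N-1$ gives $\mathbb EK^2=O(1)$ at fixed redundancy.

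## 4. Lower Bounds and Optimality

**Theorem 4 (Lower bound for a fixed input).** *Let $S$ be a Haar frame, let $k\ge1$ satisfy $\ell_k\ge C$, and fix $y\ne0$. With probability at least $1-C/\log N$, any given $k$-round encoder has*
$$K^2\ge2\ell_k-7\ell_{k+1}.$$

The reason is that each round adds a fresh Gaussian-like vector to the output. Only later rounds can cancel its peaks, so the last correction must be very small. This in turn forces the previous correction to be small, and so on (App. F).

**Theorem 5 (Lower bound for arbitrary inputs).** *For all integers $k,u\ge1$ there is a joint law of $(S,y)$, with $S$ a Haar frame, under which any given $k$-round encoder has*
$$K\ge c\,(N/u)^{2^{-k}}$$
*with probability at least $1-Ce^{-cu}$.*

The proof (App. G) is by duality. We construct vectors $w$ of small $\ell_1$ norm that cannot be recovered from $(I-\Pi)w$ in $k-1$ Krylov steps. The unrecovered part of $w$ is the hard input.

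**Corollary 1 (Round complexity).** *Fix a sufficiently large constant $K_0$. For Haar frames, the least number of rounds that achieves level $K_0$ with probability at least $1/2$ is*

*(i) $\log^*N\pm O(1)$ for a fixed input;*

*(ii) $\log_2\log_2N\pm O(1)$ if this is required under every joint law of $(S,y)$.*

*If in (ii) the constraint is relaxed to $\|Sx-y\|\le\varepsilon\|y\|$, where $N^{-1/2}\le\varepsilon\le1/4$, the number is $\log_2\log_2(1/\varepsilon)\pm O(1)$. The $O(1)$ terms depend only on $\lambda$ and $K_0$.*

**Corollary 2 (The democratic linear program).** *Suppose $S$ satisfies (1), and let $0<\varepsilon<1$. For every $y$, one can find an exact solution of $Sx=y$ with $\|x\|_\infty\le(1+\varepsilon)\min_{Sx'=y}\|x'\|_\infty$ in $\log_2\log_2N+O(\varepsilon^{-3})$ rounds.*

Both corollaries are proved in App. H.

## 5. Consequences for Democratic Source Coding

Suppose that a budget of $R$ bits per dimension leaves an integer number $b=R/\lambda\ge1$ of bits per coefficient. As in [1], the scale $\|x\|_\infty$ is sent separately.

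Nearest-neighbor rounding adds an error of at most $2^{-b}\sqrt N\|x\|_\infty$. By Thm. 2(b), $\log_2b+O(1)$ rounds therefore give total error $C2^{-b}\|y\|$ for all $y$ simultaneously. This is the guarantee that the error-feedback method of [1] needs. The bound of [3] provides it after $O(b)$ rounds.

The stochastic method of [1] needs an unbiased code, which an exact embedding provides. Stochastic rounding of such an embedding has variance at most $K^2\|y\|^2/(2^b-1)^2$. With a fresh Hadamard frame, Thm. 3 gives variance $O(4^{-b})\|y\|^2$ in time $O(n\log n\log^*n)$, and the decoder of [1] is unchanged.

Fast codes with dimension-free error are also known that use non-uniform quantizers or send outliers separately [17, 18]. Our improvement concerns the embeddings themselves.

## 6. Conclusions

For a fixed input, each additional round adds one logarithm to the optimal level of an embedding. For an arbitrary input, each round roughly takes the square root of the level. The resulting round complexities are tight up to additive constants. For intermediate $k$, a factor $\sqrt{\log(eM)}$ remains between Thms. 2 and 5. The lower bounds concern black-box access to Haar frames, and do not exclude faster algorithms for specially structured frames.

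# Appendices

## A. Proof of Lemma 1: Uncertainty Principle at All Scales

By [19, Thm. II.13], with probability at least $1-2e^{-t^2/2}$, a standard Gaussian $a\times b$ matrix $\Gamma$ satisfies $|\|\Gamma v\|-\sqrt a|\le\sqrt b+t$ for all unit $v$. Representing a random subspace as the range of such a matrix gives the following.

**Fact.** Let $X$ and $\Phi$ be subspaces of an $N'$-dimensional Euclidean space, one fixed and the other uniformly random. Let $\dim X=m$ and $\dim\Phi\le d<N'/4$. With probability at least $1-4e^{-d/2}$, every unit $\phi\in\Phi$ satisfies
$$\frac{\sqrt m-2\sqrt d}{\sqrt{N'}+2\sqrt d}\le\|P_X\phi\|\le\frac{\sqrt m+2\sqrt d}{\sqrt{N'}-2\sqrt d}. \tag{3}$$

Apply (3) with $X=\operatorname{ran}\Pi$, $\Phi=\mathbb R^T$, $|T|=s$ and $d=8s\log(eN/s)$. When $16d\le N$, it gives
$$\|P_T(\Pi-\theta I)P_T\|^2\le Ch(s/N).$$
When $16d>N$ this bound is trivial. The failure probability over all $T$ is at most $\sum_s4(eN/s)^{-3s}\le N^{-2}$. To obtain (1), apply the bound to $T\cup T'$, and use that $h$ is increasing with $h(\min\{4\delta,1\})\le4h(\delta)$. ∎

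## B. Proof of Thm. 1: Upper Bound for a Fixed Input

By rotation invariance, we may take $y$ uniform on the sphere of radius $\sqrt N$ in $\mathbb R^n$ and independent of $S$. In this proof set
$$\delta_j=(\ell_{k-1-j}\,\ell_{k-j}^4)^{-1},\qquad s_j=\lceil\delta_jN\rceil\quad(0\le j\le k-2),\qquad s_{k-1}=1.$$
The $\delta_j$ decrease and are at least $1/N$. Let $\mathcal G_j$ be the set of $y$ such that, for every $i\le j$, fewer than $s_i$ coordinates of $g_i$ exceed $t_i$ in absolute value. Each $g_i$ is an odd function of $y$, so $\mathcal G_j=-\mathcal G_j$. On $\mathcal G_{k-1}$ we have
$$K\le\sum_{j=0}^{k-1}t_j\le t_0+2/\ell_k,$$
which implies the claimed bound.

**The first round.** The vector $g_0$ has the law of $\sqrt N\xi/\|\xi\|$, with $\xi$ standard Gaussian in $\mathbb R^N$. With probability at least $1-1/N$, we have $|\|\xi\|^2/N-1|\le N^{-1/3}$. On this event, $|g_0(i)|>t_0$ implies $\xi_i^2>t_0^2-1$. The number of such $i$ is binomial with mean at most $4N/(\ell_{k-1}\ell_k^5)$. Markov's inequality for $k=1$, and Chebyshev's for $k\ge2$, give $\Pr(y\notin\mathcal G_0)\le C/\log N$.

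**Later rounds.** Fix $S$ satisfying (1), and let $1\le j\le k-1$. Since $\ell_k$ is large,
$$\rho_j^2:=C_0h(\delta_{j-1})\le\frac{2C_0}{\ell_{k-j}\,\ell_{k+1-j}^3}\le1,\qquad \log\frac{2eN}{s_j}\le2\ell_{k-j}. \tag{4}$$

Let $y,y'\in\mathcal G_{j-1}$. For $i<j$, the difference $\Delta_i=r_i(y)-r_i(y')$ has a support $T_i$ of size at most $2\delta_iN$. The scalar map $g\mapsto g-\mathrm{clip}_t(g)$ is 1-Lipschitz. Hence $\|\Delta_0\|\le\|y-y'\|$, and for $1\le i<j$,
$$\|\Delta_i\|\le\|P_{T_i}AP_{T_{i-1}}\Delta_{i-1}\|\le\|\Delta_{i-1}\|.$$

Fix $v\in\{0,\pm1\}^N$ with $s_j$ nonzero entries. One more use of (1) shows that $y\mapsto\langle g_j(y),v\rangle$ is $\rho_j\sqrt{s_j}$-Lipschitz on $\mathcal G_{j-1}$. Extend it to the sphere with the same Lipschitz constant, and take the odd part of the extension. The result has mean zero and agrees with the original function on $\mathcal G_{j-1}$. Concentration on the sphere gives
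$$\Pr\big(y\in\mathcal G_{j-1},\ \langle g_j,v\rangle>s_jt_j\big)\le2\exp(-cs_jt_j^2/\rho_j^2).$$

If $y\in\mathcal G_{j-1}\setminus\mathcal G_j$, this event occurs for one of at most $(2eN/s_j)^{s_j}$ vectors $v$. By (4), $ct_j^2/\rho_j^2\ge2\log(2eN/s_j)$. Therefore
$$\Pr(\mathcal G_{j-1}\setminus\mathcal G_j)\le2(2eN/s_j)^{-s_j}\le2/N.$$
Summing over $j<k\le\log^*N$ and using Lemma 1 finishes the proof. ∎

## C. Proof of Thm. 2: Upper Bound for Arbitrary Inputs

Normalize $\|y\|^2=N$. Let $T_j$ index the $s_j=\lceil\delta_jN\rceil$ largest coordinates of $g_j$ in absolute value, and put $E_j=\|P_{T_j}g_j\|^2/N$. Then $r_j$ is supported in $T_j$, and
$$E_0\le1,\qquad t_j^2\le E_j/\delta_j,\qquad\|r_j\|^2\le NE_j.$$

If $s_j=1$, then $r_j=0$ and $E_{j+1}=0$. Otherwise $s_{j+1}\le s_j\le2\delta_jN$, and (1) gives $E_{j+1}\le C_0h(\delta_j)E_j$. From (2) we have $\log(e/\delta_j)\le3\cdot2^j\log(eM)$, so $h(\delta_j)\le3\cdot2^{-j}M^{-2^{j+1}}$. By induction,
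$$E_j\le(3C_0)^j\,2^{-j(j-1)/2}M^{2-2^{j+1}},\qquad t_j^2\le(12C_0)^j\,2^{-j(j-1)/2}M^2\log(eM).$$
Thus $\sum_jt_j\le CM\sqrt{\log(eM)}$.

In (a), $\delta_{k-1}N\le1$. So $t_{k-1}=\|g_{k-1}\|_\infty$ and $K\le\sum_jt_j$.

In (b), $\|x\|_\infty\le\sum_jt_j\le C$, and $\|Sx-y\|^2=\|Sr_{k-1}\|^2\le NE_{k-1}\le CN2^{-2^k}$. ∎

## D. Proof of Thm. 3: Randomized Hadamard Frames

Constants in this appendix are absolute. Normalize $\|y\|^2=N$.

**Sampling the history.** At stage $j$ there are $N-|F_1\cup\dots\cup F_j|-(n-|I_j|)\ge|I_j|$ admissible positions, so histories are well defined. Their law is invariant under permuting $[N]$, and under flipping the sign of any item at all stages. The group of these operations acts transitively on signed placements.

The encoder samples a history privately. It then applies a uniform element among those group elements that carry the final placement to the actual one. The actual placement is uniform and independent of the sample, so this element is uniform on the group and independent of the sample. Hence the transformed history has exactly the law in Def. 2. This takes $O(kN)$ time. The thresholds are found by sorting.

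**Exactness.** Telescoping gives
$$Hx=\sum_{j=0}^{k-1}z_j-\sum_{j=1}^{k-1}p_j^{-1}P_{F_j}Hr_{j-1}.$$
The final position $\pi(a)$ lies in no $F_j$. It has therefore never been vacated, and it received exactly one item. Thus $(Hx)_{\pi(a)}=\epsilon(a)y_a$.

**The thresholds.** For $\eta\ge0$ define
$$t(v,\eta)=\min\{\|v'\|_\infty:\|v-v'\|\le\eta\sqrt N\}.$$
Then $t(v+v',\eta)\le t(v,\eta/2)+t(v',\eta/2)$, and $t_j=t(g_j,p_{j+1}^{3/2})$ for $j\le k-2$. Put $t_{k-1}=t(g_{k-1},0)$.

Suppose that every coordinate of a random vector $v$ satisfies $\Pr(|v_i|>s)\le2e^{-s^2/2\sigma^2}$ for all $s$, with $\sigma\le1$. Then $\mathbb E(|v_i|-s)_+^2\le4e^{-s^2/2\sigma^2}$. Markov's inequality gives $\Pr(t(v,\eta)>s)\le4\eta^{-2}e^{-s^2/2\sigma^2}$. Integrating, and using a union bound for $\eta=0$, we obtain
$$\mathbb E\,t(v,\eta)^2\le C\sigma^2\log(e/\eta)\quad(0<\eta\le1),\qquad\mathbb E\,t(v,0)^2\le C\sigma^2\log(eN). \tag{5}$$

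By Hoeffding's inequality, (5) applies to $g_0$ with $\sigma=1$. For $j\ge1$, the vector $g_j$ has two parts.

*The part $Hz_j$.* Condition on the history up to stage $j$, except for the fresh signs. Then (5) applies with $\sigma^2=\|z_j\|^2/N\le1$, and this quantity has mean $p_j$.

*The part $H(I-p_j^{-1}P_{F_j})Hr_{j-1}$.* Condition on the stages before $j$. Each coordinate has the form $\sum_ia_i(p_j-\mathbf 1\{i\in F_j\})$, where
$$\|a\|^2=\|r_{j-1}\|^2/(Np_j^2)\le p_j.$$
The indicators of a uniform subset are negatively associated [20]. So for coefficients of one sign, the moment generating function is at most that of independent indicators. Separate the two signs by Cauchy–Schwarz and apply Hoeffding's lemma. This bounds the moment generating function at $s$ by $e^{s^2\|a\|^2/4}$, so (5) applies with $\sigma^2=p_j$.

With the convention $p_k=1/N$, it follows that
$$\mathbb Et_0^2\le C\log(e/p_1),\qquad\mathbb Et_j^2\le Cp_j\log(e/p_{j+1})\quad(1\le j\le k-1).$$
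Our choice of $m_j$ gives $p_j\le p/\ell_{k-j}^2$ and $\log(e/p_{j+1})\le C(\log(1/p)+\ell_{k-j})$. Hence $\mathbb Et_0^2\le C(\ell_k+\log(1/p))$, and $\mathbb Et_j^2\le C/\ell_{k-j}$ for $j\ge1$. Since $K\le\sum_jt_j$ and $\sum_{j\ge1}\ell_{k-j}^{-1/2}\le C$, Minkowski's inequality gives the theorem. ∎

## E. Two Lemmas on Adaptive Queries

A *projection algorithm* receives $g\in\operatorname{ran}\Pi$ and the vectors $\Pi\gamma_1,\dots,\Pi\gamma_k$, where the $\gamma_i$ are independent standard Gaussian vectors. It makes $k-1$ adaptive queries $v\mapsto\Pi v$ and outputs $x$.

**Lemma 2 (Reduction).** *Let $(\Pi,g)$ be random, with $\Pi$ a uniform projection of rank $n$ and $0\ne g\in\operatorname{ran}\Pi$. Given this pair, let $S^\top$ be a uniform isometry from $\mathbb R^n$ onto $\operatorname{ran}\Pi$, and put $y=Sg$. Then $S$ is a Haar frame. Every $k$-round encoder is simulated by a projection algorithm with the same law of $(\Pi,g,x)$.*

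*Proof.* The first claim follows from rotation invariance. The simulator keeps a subspace $\mathcal E\subset\operatorname{ran}\Pi$ and the isometry $S|_{\mathcal E}$. It starts with $\mathcal E=\operatorname{span}(g)$ and draws $y$ uniformly from the sphere of radius $\|g\|$.

To answer $Sv=S\Pi v$, it queries $\Pi v$, adjoins it to $\mathcal E$, and extends the isometry uniformly at random. To answer $S^\top v$ with $v\notin S\mathcal E$, it needs a uniform unit vector in $\operatorname{ran}\Pi\ominus\mathcal E$. It obtains one by projecting and normalizing the next unused $\Pi\gamma_i$, and adjoins it to $\mathcal E$. In both cases the answer has the correct conditional law. ∎

Here $Sx=y$ is equivalent to $\Pi x=g$, and $\|y\|=\|g\|$. By conditioning on internal randomness, it suffices to treat deterministic projection algorithms.

**Lemma 3 (Conditioning).** *There is $0<c_0\le\theta/100$ with the following property. Reveal some vectors $\Pi\gamma$ for independent Gaussian $\gamma$, or their directions, and then make adaptive queries to $\Pi$. Let $\mathcal R$ be the span of all revealed vectors, queries and answers.*

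*(a) The space $\mathcal R$ is $\Pi$-invariant. Given the transcript, $\Pi|_{\mathcal R^\perp}$ is a uniform projection of rank $n-\dim\Pi\mathcal R$.*

*(b) Let $Q\perp\mathcal R$ be a subspace determined by the transcript, and suppose $\mathcal U=\mathcal R+Q$ has dimension at most $c_0N$. With probability at least $1-4e^{-c_0N/2}$, all $q\in Q$ satisfy*
$$\|\Pi q\|^2\ge\tfrac\theta2\|q\|^2,\qquad\|P_{\mathcal U^\perp}\Pi q\|^2\ge\tfrac{\theta p}4\|q\|^2.$$
*Given the transcript and $P_Q\Pi P_Q$, the law of $P_{\mathcal U^\perp}\Pi|_Q$ is invariant under rotations of $\mathcal U^\perp$.*

*Proof.* Invariance of $\mathcal R$ follows from $\Pi^2=\Pi$. By induction on the queries, the conditional law of $\Pi$ is invariant under conjugation by orthogonal maps that fix $\mathcal R$ pointwise. This proves (a). The maps that fix $\mathcal U$ pointwise also preserve $P_Q\Pi P_Q$, which proves the last claim.

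For small $c_0$, part (a) and (3) with $d=c_0N$ place the spectrum of $J=P_Q\Pi|_Q$ in $[\theta/2,1-p/2]$. Both inequalities follow, because $\|P_{\mathcal U^\perp}\Pi q\|^2=\langle q,(J-J^2)q\rangle$. ∎

## F. Proof of Thm. 4: Lower Bound for a Fixed Input

By rotating $\mathbb R^n$, an encoder for a fixed $y$ gives one with the same performance for an independent uniform $y$. We may therefore apply Lemma 2 with $g$ uniform on the sphere of radius $\sqrt N$ in $\operatorname{ran}\Pi$. Then $K=\|x\|_\infty$ whenever $\Pi x=g$.

**The form of the output.** Let $\mathcal R_j$ be the space of Lemma 3 after $j$ queries, so that $\mathcal R_0\subset\operatorname{ran}\Pi$. We may assume that the $j$-th query is a unit vector $q_j\perp\mathcal R_{j-1}$. Put $\mathcal U_j=\mathcal R_{j-1}+\operatorname{span}(q_j)$, which has dimension at most $3k$. By Lemma 3(b), the direction of $(I-\Pi)q_j$ is
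$$f_j=\sqrt{1-\theta_j}\,q_j+\sqrt{\theta_j}\,\zeta_j,\qquad\theta_j=\|\Pi q_j\|^2.$$
Here $\zeta_j$ is conditionally uniform on the unit sphere of $\mathcal U_j^\perp$, and $\theta_j\ge\theta/2$ except with exponentially small probability. The $f_j$ form an orthonormal basis of $\mathcal R_{k-1}\cap\ker\Pi$.

By Lemma 3(a), a nonzero component of $x$ in $\mathcal R_{k-1}^\perp$ lies in $\ker\Pi$ with probability zero. So almost surely on $\{\Pi x=g\}$,
$$x=g+\sqrt N\sum_{j=1}^{k-1}a_jf_j$$
for some real $a_j$. Put $b_j=(\sum_{i\ge j}a_i^2)^{1/2}$ and $b_k=0$.

**A test vector for round $j$.** Write $\zeta_j=P_{\mathcal U_j^\perp}\xi/\|P_{\mathcal U_j^\perp}\xi\|$, with $\xi$ standard Gaussian and independent of the past. Let $\delta=\ell_{k-1-j}^{-1/2}\ge N^{-1/2}$. Choose $t$ with $\Pr(|\xi_1|>t)=\delta$, so that $t\ge\max\{1,c\sqrt{\ell_{k-j}}\}$. Define
$$w_i=\operatorname{sign}(\xi_i)\mathbf 1\{|\xi_i|>t\}.$$
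We have $\mathbb E\|P_{\mathcal U_j}w\|^2\le3k\delta$ and $\mathbb E\|P_{\mathcal U_j}\xi\|^2\le3k$. By the inequalities of Markov and Chebyshev, the following hold with probability at least $1-Ck/\sqrt N$:
$$\tfrac12\delta N\le\|w\|_1=\|w\|^2\le2\delta N,\quad\|P_{\mathcal U_j}w\|\le\delta\sqrt N,\quad\|P_{\mathcal U_j}\xi\|\le\tfrac14\sqrt N,\quad\|\xi\|\le2\sqrt N.$$
They imply $\langle\zeta_j,w\rangle\ge t\delta\sqrt N/8$.

Now take the inner product of $w$ with
$$x=P_{\mathcal U_j}x+\sqrt{N\theta_j}\,a_j\zeta_j+\sqrt N\sum_{i>j}a_if_i.$$
Since $\|x\|\le K\sqrt N$, we get $\sqrt{\theta_j}\,|a_j|\,t\delta N/8\le3K\delta N+b_{j+1}N\sqrt{2\delta}$. That is,
$$|a_j|\le C'\big(K+b_{j+1}\ell_{k-1-j}^{1/4}\big)/\sqrt{\ell_{k-j}}. \tag{6}$$
The events used do not involve the $a_i$, so (6) holds however the algorithm chooses them.

**Backward induction.** We claim that $b_j\le3C'K/\sqrt{\ell_{k-j}}$. This is clear for $j=k$. If it holds for $j+1$, then $b_{j+1}\ell_{k-1-j}^{1/4}\le K$ and $b_{j+1}\le C'K/\sqrt{\ell_{k-j}}$, because $\ell_k$ is large. Then (6) and $b_j\le|a_j|+b_{j+1}$ give the claim for $j$. In particular,
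$$\|x-g\|\le3C'K\sqrt{N/\ell_{k-1}}. \tag{7}$$

**The peaks of $g$.** The vector $g$ is uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Put $t^2=2\ell_k-6\ell_{k+1}$ and $s=N\ell_k^2/\ell_{k-1}\ge\log^2N$. A standard Gaussian exceeds $\sqrt{t^2+1}$ in absolute value with probability at least $c\ell_k^{5/2}/\ell_{k-1}\ge2s/N$. Comparing $g$ with a Gaussian vector as in App. B, at least $s$ coordinates of $g$ exceed $t$ in absolute value, with probability at least $1-C/\log N$.

Then $(t-K)\sqrt s\le\|x-g\|$, and (7) gives $t\le K(1+3C'/\ell_k)$. Hence $K^2\ge2\ell_k-7\ell_{k+1}$. The failure probabilities sum to at most $C/\log N$. ∎

## G. Proof of Thm. 5: Lower Bound for Arbitrary Inputs

### G.1 Blocks and Krylov spaces

Let $C_1\ge1$ be the constant in (11) below, which depends only on $\lambda$, and put $C_2=12C_1$. Define
$$\Delta=(2k+2)^k,\qquad L=4\Delta u,\qquad d=\Delta L,\qquad m_0=128kd,\qquad\sigma_0=1.$$
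Write $\delta_j=m_j/N$, and for $1\le j\le k-1$ set
$$m_j=\big\lceil\sqrt{4C_2Nm_{j-1}}\,\big\rceil,\qquad\sigma_j^2=\sigma_{j-1}^2\delta_j/C_2.$$
By induction, $\delta_j\le16C_2\delta_0^{2^{-j}}$. Also, $(m_0/u)^{2^{-k}}$ is bounded by an absolute constant. Together with the definitions, these give
$$\delta_{k-1}^{-1/2}\ge c(N/u)^{2^{-k}},\qquad\sigma_j\sqrt{m_j}\ge2\sigma_{j-1}\sqrt{m_{j-1}}. \tag{8}$$

It suffices to prove $K\ge c\delta_{k-1}^{-1/2}$. Since $K\ge1$ always, we may assume $\delta_{k-1}\le c_0/2$. Then $\delta_{j-1}\le\delta_j^2/4$ shows that the $m_j$ increase and have sum at most $c_0N$.

Fix disjoint sets $B_0,\dots,B_{k-1}\subset[N]$ with $|B_j|=m_j$. Let $B$ be their union, let $B_k=[N]\setminus B$, and write $P_j=P_{B_j}$. Fix isometries $\iota_j:\mathbb R^L\to\mathbb R^{B_j}$ for $j<k$, and put
$$w(\alpha)=\sum_{j<k}\sigma_j\iota_j\alpha,\qquad W=\{w(\alpha):\alpha\in\mathbb R^L\}.$$
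Let $\Pi$ be a uniform projection of rank $n$. By Lemma 3(b), except with probability $4e^{-c_0N/2}$,
$$\|\Pi z\|^2\ge\tfrac\theta2\|z\|^2\qquad(z\in\mathbb R^B). \tag{9}$$

For a set $V$ of vectors, let $\mathcal K_t(V)$ be the span of its images under all words
$$\Pi^{e_t}P_{i_t}\cdots\Pi^{e_1}P_{i_1}\Pi^{e_0},\qquad e_s\in\{0,1\},\quad0\le i_s\le k.$$
There are $2(2k+2)^t$ words, and this set of words is closed under transposition. The spaces $\mathcal K_t(V)$ are $\Pi$-invariant and increase with $t$.

Suppose $V$ is a $\Pi$-invariant subspace. Put $X_0(V)=\{0\}$ and $X_{t+1}(V)=\sum_{j<k}P_j\mathcal K_t(V)\subset\mathbb R^B$. Since $P_k=I-\sum_{j<k}P_j$, induction gives
$$\mathcal K_t(V)=V+X_t(V)+\Pi X_t(V),\qquad\sum_{j\le k}P_j\mathcal K_t(V)=\mathcal K_t(V)+X_{t+1}(V). \tag{10}$$

### G.2 The space $W$ is recovered slowly from $(I-\Pi)W$

Let $\mathcal F_t=\mathcal K_t((I-\Pi)W)$ and $Z_t=X_t((I-\Pi)W)$. Define
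$$\tau_t=\min_{\|\alpha\|=1}\operatorname{dist}(w(\alpha),Z_t),\qquad\beta_{j,t}=\min_{\|\alpha\|=1}\operatorname{dist}(P_jw(\alpha),P_jZ_t).$$
Then $\tau_t\ge\beta_{j,t}$ and $\beta_{j,0}=\sigma_j$. We show that, except with probability $Ck^2e^{-d/2}$,
$$\beta_{j,t+1}^{-2}\le\big(1+\tfrac1k\big)\beta_{j,t}^{-2}+C_1\delta_j^{-1}\tau_t^{-2}\qquad(j\le k-1,\ t\le k-2). \tag{11}$$

**Revealing $\Pi$.** Put $Y_{-1}=\{0\}$, $Y_t=W+Z_t$ and $\mathcal R_t=Y_t+\Pi Y_t$. For $t\ge0$ we have $\mathcal R_t=W+\mathcal F_t\subset\mathcal K_t(W)$, so $\dim\mathcal R_t\le d$. Query $\Pi$ on $Y_0,Y_1,\dots$ in turn. This is a valid adaptive procedure, because the answers on $Y_{t-1}$ determine $Y_t$.

Let $\mathcal U_t=\mathcal R_{t-1}+Y_t$. Since $P_B\mathcal R_{t-1}\subset Y_t$, we have $P_B\mathcal U_t=Y_t$. Apply Lemma 3(b) with $Q=\mathcal U_t\ominus\mathcal R_{t-1}$. It shows that $\Phi_t=P_{\mathcal U_t^\perp}\Pi Y_t$ is conditionally a uniform subspace of $\mathcal U_t^\perp$, of dimension at most $d$.

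**The fresh part survives in every block.** Fix $j<k$, and split $\mathbb R^{B_j}$ orthogonally into $X'=P_jY_t$ and $X$. Then $X\subset\mathcal U_t^\perp$, $\dim X\ge m_j-d$ and $\dim X'\le d$. Apply (3) inside $\mathcal U_t^\perp$, to $X$ and to $P_{\mathcal U_t^\perp}X'$. Except with probability $8e^{-d/2}$, all $\phi\in\Phi_t$ satisfy
$$\|P_X\phi\|^2\ge\tfrac14\delta_j\|\phi\|^2,\qquad\|P_{X'}\phi\|^2\le16\tfrac dN\|\phi\|^2.$$
Use $\|v+v'\|^2\ge\frac k{k+1}\|v\|^2-k\|v'\|^2$ in $X'$, together with $m_j\ge128kd$. This gives
$$\|v-P_j\phi\|^2\ge\tfrac k{k+1}\|v\|^2+\tfrac18\delta_j\|\phi\|^2\qquad(v\in P_jY_t,\ \phi\in\Phi_t). \tag{12}$$

**Every approximation of $W$ carries a fresh part.** Let $f\in\mathcal F_t$. By (10), $f\in Z_t+(\Pi-I)Y_t$. Also $P_B(\Pi-I)Y_{t-1}\subset Z_t$, because $(\Pi-I)Y_{t-1}\subset\mathcal F_{t-1}$ for $t\ge1$. Hence
$$P_Bf\in Z_t+P_B(\Pi-I)a\quad\text{for some }a\in Y_t\ominus Y_{t-1}.$$
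Write $(\Pi-I)a=\nu+\phi$, with $\nu\in\mathcal U_t$ and $\phi=P_{\mathcal U_t^\perp}\Pi a\in\Phi_t$. Lemma 3(b) and (9) give
$$\|\phi\|\ge c\operatorname{dist}(a,\mathcal R_{t-1})\ge c\operatorname{dist}(\Pi a,\Pi Y_{t-1})\ge c'\|a\|.$$
Since $P_B\nu\in Y_t$, we have $P_B\nu\in w(\alpha')+Z_t$ for some $\alpha'$. By the definition of $\tau_t$, this $\alpha'$ satisfies $\tau_t\|\alpha'\|\le\|\nu\|\le\|a\|$. Altogether,
$$P_Bf=z+w(\alpha')+P_B\phi,\qquad z\in Z_t,\qquad\|\phi\|\ge c'\tau_t\|\alpha'\|.$$

By (12), for every $\alpha$,
$$\|P_j(w(\alpha)-f)\|^2\ge\tfrac k{k+1}\beta_{j,t}^2\|\alpha-\alpha'\|^2+C_1^{-1}\delta_j\tau_t^2\|\alpha'\|^2.$$
Now apply Cauchy–Schwarz to $\|\alpha\|\le\|\alpha-\alpha'\|+\|\alpha'\|$ and minimize over $f$. Since $P_jZ_{t+1}=P_j\mathcal F_t$, this proves (11).

**Solving the recursion.** We claim that $\tau_j^{-2}\le6\sigma_j^{-2}$ for $j\le k-1$. This holds for $j=0$. If it holds below $j$, then $\sum_{t<j}\tau_t^{-2}\le12\sigma_{j-1}^{-2}$. Iterating (11) then gives
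$$\tau_j^{-2}\le\beta_{j,j}^{-2}\le e\big(\sigma_j^{-2}+12C_1\delta_j^{-1}\sigma_{j-1}^{-2}\big)=2e\,\sigma_j^{-2},$$
which proves the claim.

Put $\mathcal F=\mathcal F_{k-1}$. Since $\Pi\mathcal F=\Pi Z_{k-1}$, (9) yields
$$\|P_{\mathcal F^\perp}w(\alpha)\|\ge\operatorname{dist}(\Pi w(\alpha),\Pi Z_{k-1})\ge c\,\sigma_{k-1}\|\alpha\|\qquad(\alpha\in\mathbb R^L). \tag{13}$$

### G.3 The hard input

Let $G=P_{\mathcal F^\perp}W$. The space $\mathcal F$ is $\Pi$-invariant and contains $(I-\Pi)W$, so $G\subset\operatorname{ran}\Pi$. By (13), $\dim G=L$. Draw $g^0$ uniformly from the unit sphere of $G$, or take $g^0=0$ if (13) fails. With independent standard Gaussian vectors $\gamma_0,\dots,\gamma_k$, put
$$g=g^0+\Pi\gamma_0/\|\Pi\gamma_0\|.$$

Let $O$ be an independent block-diagonal matrix, with a uniform orthogonal block on each of $B_0,\dots,B_k$. The hard law is the one that Lemma 2 assigns to $(O\Pi O^\top,Og)$. It does not depend on the encoder, and $\|y\|\le2$.

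Run a deterministic projection algorithm on this instance, with auxiliary vectors $O\Pi\gamma_1,\dots,O\Pi\gamma_k$. Write its queries as $Ov_1,\dots,Ov_{k-1}$ and its output as $Ov_k$. Put $x=v_k$.

### G.4 What the algorithm can reach

We construct Gaussian vectors $\gamma_1',\dots,\gamma_k'$ inductively. Let $U_t$ be the span of $g$, of $\Pi\gamma_1,\dots,\Pi\gamma_k$, and of $\gamma_s',v_s,\Pi v_s$ for $s<t$. Condition on $(\Pi,g^0,\gamma_0,\dots,\gamma_k)$, on these earlier vectors, and on the restriction of $O$ to $\sum_jP_jU_t$. Then $Ov_t$ is determined, and $O$ is uniform among its block-orthogonal extensions.

Hence, independently in each block, the component of $P_jv_t$ orthogonal to $P_jU_t$ either vanishes or has a uniform direction in $\mathbb R^{B_j}\ominus P_jU_t$. If it vanishes, choose a uniform direction there. Give this direction an independent chi-distributed length, and add an independent Gaussian vector in $P_jU_t$. This defines $P_j\gamma_t'$.

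By construction, the $\gamma_t'$ are independent standard Gaussian vectors, independent of $(\Pi,g^0,\gamma_0,\dots,\gamma_k)$. Moreover,
$$v_t\in\sum_{j\le k}P_j\big(U_t+\operatorname{span}(\gamma_t')\big).$$

Let $V=\mathcal K_0(\{g,\gamma_1,\dots,\gamma_k,\gamma_1',\dots,\gamma_k'\})$. Induction gives $U_t\subset\mathcal K_{t-1}(V)$. By (10),
$$x=v+z+\Pi z',\qquad v\in V,\quad z\in X_k(V),\quad z'\in X_{k-1}(V).$$

Suppose the output is exact, so that $\Pi x=g$. Then $\Pi(z+z')\in\Pi V$. The space $\Pi V$ is spanned by the $2k+1$ vectors $g,\Pi\gamma_i,\Pi\gamma_i'$, where $1\le i\le k$. Given $(\Pi,g^0)$, these vectors are independent, and each avoids any fixed proper subspace of $\operatorname{ran}\Pi$ almost surely. As $|B|+2k+1\le n$, we get $\Pi V\cap\Pi\mathbb R^B=\{0\}$ almost surely. By (9), $z=-z'\in X_{k-1}(V)$. Therefore
$$x\in\mathcal K_{k-1}(V)\subset\mathcal K_{k-1}(\{g^0\})+\mathcal J,\qquad\mathcal J=\mathcal K_{k-1}(\{\gamma_0,\dots,\gamma_k,\gamma_1',\dots,\gamma_k'\}). \tag{14}$$

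### G.5 The dual certificate

We have $\dim\mathcal J\le2\Delta\le L/2$. So $G'=P_{\mathcal F^\perp}(W\cap\mathcal J^\perp)$ is a subspace of $G$ of dimension at least $L/2$. Given $\Pi$, it is independent of $g^0$. By (3), $\|P_{G'}g^0\|\ge1/2$ except with probability $Ce^{-cL}$. Choose $w=w(\alpha)\in W\cap\mathcal J^\perp$ with $P_{\mathcal F^\perp}w=P_{G'}g^0$.

The vector $(I-\Pi)w$ is orthogonal to $\mathcal J$, because $\mathcal J$ is $\Pi$-invariant. It is orthogonal to $\mathcal K_{k-1}(\{g^0\})$, because $g^0\perp\mathcal F$ and the words are closed under transposition. By (14), it is orthogonal to $x$. Using $w\perp\Pi\gamma_0$ and (13), we get
$$\langle Ox,Ow\rangle=\langle\Pi x,w\rangle=\langle g^0,w\rangle=\|P_{G'}g^0\|^2\ge\tfrac12\|P_{\mathcal F^\perp}w\|\ge c\,\sigma_{k-1}\|\alpha\|. \tag{15}$$

On the other hand, $O$ preserves the blocks, so (8) gives
$$\|Ow\|_1\le\sum_{j<k}\sigma_j\sqrt{m_j}\,\|\alpha\|\le2\sigma_{k-1}\sqrt{m_{k-1}}\,\|\alpha\|. \tag{16}$$
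Thus $\|Ox\|_\infty\ge c/\sqrt{m_{k-1}}$. Since $\|y\|\le2$, the level is at least $c\delta_{k-1}^{-1/2}$. The total failure probability is at most $Ck^2e^{-d/2}+Ce^{-cL}\le Ce^{-cu}$. ∎

## H. Proofs of Corollaries 1 and 2

**Corollary 1.** For (i), apply Thm. 1 with the largest $k$ for which $\ell_k\ge C$. Then $\ell_k<e^C$ and $k\le\log^*N$. Conversely, Thm. 4 shows that level $K_0$ is out of reach while $\ell_k$ exceeds a constant depending on $K_0$.

For (ii), use Thm. 2(a) with $k=\lceil\log_2\log_2N\rceil$, and Thm. 5 with $u$ a large constant $u_0$.

With a tolerance $\varepsilon$, the upper bound is Thm. 2(b). For the lower bound, let a $(k-1)$-round encoder output $x'$. Then $x''=x'+S^\top(y-Sx')$ is the exact output of a $k$-round encoder. When $x'$ meets the tolerance, $\|x''-x'\|\le\varepsilon\|y\|$.

Run App. G for $x''$ with $u=\lceil u_0\varepsilon^2N\rceil$. Outside the trivial case, we have $\|w\|\le2\|\alpha\|$, and (8) gives $\varepsilon\le\sqrt{\delta_0}\le\sigma_{k-1}\sqrt{\delta_{k-1}}$. If $\|x'\|_\infty\le K_0\|y\|/\sqrt N$, then (15) and (16) give
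$$c\,\sigma_{k-1}\le4(K_0+1)\,\sigma_{k-1}\sqrt{\delta_{k-1}}.$$
In either case $K_0+1\ge c(N/u)^{2^{-k}}$. This forces $k\ge\log_2\log_2(1/\varepsilon)-O(1)$. ∎

**Corollary 2.** Normalize $\|y\|^2=N$. Let $K^*$ be the optimal level, and let $K_1$ be the constant level that Thm. 2(a) gives in $\lceil\log_2\log_2N\rceil$ rounds. Then $1\le K^*\le K_1$. Put $\eta=\varepsilon/(1+K_1)$.

For each positive multiple $t\le K_1+\eta$ of $\eta$, run $T=\lceil K_1^2/\eta^2\rceil$ steps of projected gradient descent on $\frac12\|Sx-y\|^2$ over $[-t,t]^N$. Start at $0$ and use step size $1$. If $t\ge K^*$, the standard bound [21, Thm. 3.1] gives
$$\|Sx_T-y\|^2\le K_1^2N/T\le\eta^2N.$$

Select the smallest $t$ whose residual is at most $\eta\sqrt N$. Then $t\le K^*+\eta$. Embed that residual by Thm. 2(a) and add the result to $x_T$. The sum is exact and has level at most $K^*+\eta+K_1\eta\le(1+\varepsilon)K^*$. The gradient steps take $O(\varepsilon^{-3})$ rounds in total. ∎
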